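# A SHORT CONVERGENCE PROOF FOR A THREE-TERM CONJUGATE GRADIENT METHOD UNDER SUFFICIENT DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dong and Han proposed a three-term conjugate gradient method with Wolfe steps, and asserted that it always satisfies the sufficient descent condition and converges globally. We give a short proof of convergence for every run satisfying that condition, assuming only a continuously differentiable objective with a bounded initial level set. One telescoping identity replaces the usual estimates over blocks of iterations, and no Lipschitz constant is needed. The descent assertion itself is incorrect, and a smooth planar example shows that the convergence theorem, as printed, is false. Either a standard restart test or a positive part in one coefficient repairs the method. Our proof covers all runs of both repaired methods.

**Key words:** *three-term conjugate gradient method, global convergence, sufficient descent condition, Wolfe conditions, restart*

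**Mathematics Subject Classification:** *65K05, 90C30*

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. Write $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$ and $b^+=\max\{b,0\}$. A conjugate gradient (CG) method starts with $d_1=-g_1$ and sets

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k.\tag{1.2}$$

For fixed $0<\rho<\sigma<1$, the steplength $\alpha_k>0$ is required to meet the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\rho\alpha_kg_k^Td_k,\tag{1.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.4}$$

The directions satisfy the sufficient descent condition if, for some $c>0$,

$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k.\tag{1.5}$$

Two papers supply the standard convergence argument for methods of Hestenes–Stiefel (HS) type on nonconvex functions.

- Gilbert and Nocedal [6] treated nonnegative CG parameters. They showed that, if the gradients stay away from zero, the normalized directions change slowly, so that too many long steps would carry the iterates out of the level set.
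- Hager and Zhang [7] allowed a negative parameter, truncated so that its contribution to the direction is bounded. Their Theorem 3.2 has the shortest version of the argument known to us. It bounds the path length over blocks of iterations, and then estimates products in a recursion for $\|d_k\|^2$.

Dong and Han [5] combined the directions of Dai and Kou [3] and of Babaie-Kafaki and Ghanbari [1] into a three-term method called AMDL. Their main result, Theorem 3.4, says that its gradients cannot stay away from zero if the level set is bounded and $g$ is Lipschitz continuous near it. The proof follows [7] and rests on their Lemma 2.6, which asserts (1.5) for every run.

That lemma is incorrect, and the theorem as printed is false (Theorem 5.1). We therefore prove the theorem for every run that satisfies (1.5), which is the property that [5] attributes to all runs. We also prove it for all runs of two repaired methods. In each case the Lipschitz assumption is dropped.

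We take the slow turning of the directions from [6], and the treatment of a negative parameter from [7]. The simplification comes from the identity

$$x_{k+1}^Tu_{k+1}-x_k^Tu_k=\|s_k\|+x_{k+1}^T(u_{k+1}-u_k),\qquad u_k=d_k/\|d_k\|,$$

together with the observation that AMDL restarts after every sufficiently short step. The proof needs no Zoutendijk condition, no upper bound on the CG parameter, no summability of $\|u_{k+1}-u_k\|^2$, and no block or product estimates. Convergence without a Lipschitz gradient was obtained for a different CG method in [8].

Sect. 2 states the algorithm and examines its descent property. Sect. 3 contains the convergence proof, which does not depend on the later sections. Sect. 4 treats a variant with zero restart threshold and Lipschitz gradient. Sect. 5 gives the counterexample, and Sect. 6 concludes.

## 2 The AMDL Algorithm

If $g_k^Td_k<0$, then (1.4) gives

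$$d_k^Ty_k\ge-(1-\sigma)g_k^Td_k>0.\tag{2.1}$$

Hence we may define

$$\theta_k=\frac{(g_{k+1}^Td_k)^+}{d_k^Ty_k}\in[0,1),\qquad t_k=\frac{s_k^Ty_k}{\|y_k\|^2}>0.\tag{2.2}$$

Given positive constants $\varepsilon,\varepsilon_1,\eta$, the parameters of the method are

$$\beta_{k+1}^{DK}=\frac{g_{k+1}^Ty_k-\theta_k\|y_k\|^2}{d_k^Ty_k},\qquad \beta_{k+1}^{MDL}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\Big(1-\frac1{t_k}\Big)\theta_k\alpha_k,\tag{2.3}$$

$$\eta_{k+1}=\frac{-1}{\|d_k\|\min\{\eta,\|g_{k+1}\|\}}.\tag{2.4}$$

The new direction is given by the first applicable line of

$$d_{k+1}=\begin{cases}
-g_{k+1}, & \text{(a) if } g_{k+1}^Ty_k\le\varepsilon_1,\\
-g_{k+1}+\eta_{k+1}d_k, & \text{(b) if } \min\{\beta_{k+1}^{DK},\beta_{k+1}^{MDL}\}\le\eta_{k+1},\\
-g_{k+1}+\beta_{k+1}^{DK}d_k+(1-t_k)\theta_ky_k, & \text{(c) if } t_k\ge\|g_{k+1}\|^2/\varepsilon^2,\\
-g_{k+1}+\beta_{k+1}^{MDL}d_k-\theta_ky_k, & \text{(d) otherwise.}
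\end{cases}\tag{2.5}$$

**Algorithm 2.1.** (AMDL with a descent test)

**Step 1.** Choose $\varepsilon,\varepsilon_1,\eta>0$, $0<\rho<\sigma<1$, $c\in(0,1]$ and $x_1\in\mathbb R^n$. Stop if $\|g_1\|<\varepsilon$. Otherwise put $d_1=-g_1$ and $k=1$.

**Step 2.** Find $\alpha_k>0$ satisfying (1.3) and (1.4), and form $x_{k+1}$ by (1.2).

**Step 3.** Stop if $\|g_{k+1}\|<\varepsilon$.

**Step 4.** Compute $d_{k+1}$ by (2.5).

**Step 5.** If $g_{k+1}^Td_{k+1}>-c\|g_{k+1}\|^2$, reset $d_{k+1}=-g_{k+1}$. Increase $k$ by one and return to Step 2.

**Remark 2.2.** Without the reset in Step 5, this is Algorithm 2.3 of [5], which we call the *original method*. That paper lists the case $g_{k+1}^Ty_k>\varepsilon_1$, $g_{k+1}^Td_k\le0$ separately. In that case $\theta_k=0$, both parameters in (2.3) are positive, and (c) and (d) both give the HS direction prescribed there. Restarting when a direction is not sufficiently downhill is a standard device; see [11].

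The next lemma shows that, for $c\le3/4$, the reset can occur in only one situation. It is not used in the proof of Theorem 3.2.

**Lemma 2.3.** *Let $g_k^Td_k<0$ and $\|g_{k+1}\|\ge\varepsilon$, and let (1.4) hold. Then the direction (2.5) satisfies $g_{k+1}^Td_{k+1}\le-\frac34\|g_{k+1}\|^2$, except possibly in case (d) with $\theta_k>0$ and $t_k<1$. There is no exception if $1-1/t_k$ is replaced by $(1-1/t_k)^+$ in (2.3).*

*Proof.* Case (a) is clear, so let $g_{k+1}^Ty_k>\varepsilon_1$. If $g_{k+1}^Td_k\le0$, then $d_{k+1}=-g_{k+1}+\beta d_k$ with $\beta>0$, and the bound follows. Now let $g_{k+1}^Td_k>0$. Case (b) follows from $\eta_{k+1}<0$. In case (c) we have $t_k\ge1$, so, as in [3],

$$g_{k+1}^Td_{k+1}\le-\|g_{k+1}\|^2+\theta_kg_{k+1}^Ty_k-\theta_k^2\|y_k\|^2=-\tfrac34\|g_{k+1}\|^2-\|\tfrac12g_{k+1}-\theta_ky_k\|^2.$$

In case (d),

$$g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2-(1-1/t_k)\,\theta_k^2\,s_k^Ty_k.\tag{2.6}$$

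The same identity holds with $(1-1/t_k)^+$ after the replacement. This proves both assertions. □

**Remark 2.4.** In [5, (2.21)], the right side of (2.6) is estimated using $1/t_k\le\varepsilon^2/\|g_{k+1}\|^2$. Case (d), however, is selected by the opposite inequality. This is the error in [5, Lemma 2.6]. The positive part in Lemma 2.3 is the truncation of [1] with its lower bound set to zero.

## 3 Convergence Analysis

**Assumption 3.1.** The function $f$ is continuously differentiable, and $\Omega=\{x:f(x)\le f(x_1)\}$ is bounded.

Then $\Omega$ is compact and $f$ is bounded below. Wolfe steps therefore exist along descent directions [13], and Algorithm 2.1 is well defined.

**Theorem 3.2.** *Under Assumption 3.1, Algorithm 2.1 stops after finitely many iterations. If it is instead stopped only when $g_k=0$, then every infinite run satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* For both claims it suffices to exclude an infinite run with $\|g_k\|\ge\delta>0$ for all $k$. On such a run, Step 5 gives $-g_k^Td_k\ge c\delta^2$, and (1.3) keeps the iterates in $\Omega$. Thus $x_k,g_k,s_k,y_k$ are bounded. Since $g$ is uniformly continuous on $\Omega$,

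$$y_k\to0\ \text{ along every subsequence on which }\ s_k\to0.\tag{3.1}$$

**Phase 1.** (The directions become long.) By (1.3) and (2.1),

$$\rho c\delta^2\alpha_k\le f(x_k)-f(x_{k+1})\to0,\qquad d_k^Ty_k\ge(1-\sigma)c\delta^2.$$

If $d_k$ were bounded along a subsequence, the first relation would give $s_k\to0$ along it, and (3.1) would contradict the second. Hence $\|d_k\|\to\infty$.

**Phase 2.** (The directions turn slowly.) In every case, including a reset, $d_{k+1}=-g_{k+1}+\beta d_k+\nu y_k$ with $\beta\ge\eta_{k+1}$ and $|\nu|\le1+t_k$. Put $b_k=\beta^+$. By (2.4) and $t_k\|y_k\|\le\|s_k\|$,

$$d_{k+1}=b_kd_k+p_k,\qquad \|p_k\|\le\|g_{k+1}\|+\frac1{\min\{\eta,\delta\}}+\|y_k\|+\|s_k\|=O(1).\tag{3.2}$$

Let $u_k=d_k/\|d_k\|$. Dividing by $\|d_{k+1}\|$ gives $u_{k+1}=\lambda_ku_k+o(1)$ with $\lambda_k\ge0$. Taking norms shows that $\lambda_k\to1$, so $u_{k+1}-u_k\to0$.

**Phase 3.** (A short step forces a restart.) The sequence $h_k=x_k^Tu_k$ is bounded, and

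$$h_{k+1}-h_k=s_k^Tu_k+x_{k+1}^T(u_{k+1}-u_k)=\|s_k\|+o(1).\tag{3.3}$$

Therefore $\liminf\|s_k\|=0$. By (3.1), $g_{k+1}^Ty_k\le\varepsilon_1$ for infinitely many $k$. For these $k$ we have $d_{k+1}=-g_{k+1}$, which is bounded. This contradicts Phase 1. □

**Corollary 3.3.** *Suppose that Assumption 3.1 holds.*

*(i) The original method has no infinite run that satisfies (1.5) for some $c>0$.*

*(ii) If $1-1/t_k$ is replaced by $(1-1/t_k)^+$ in (2.3), then every run of the original method is finite.*

*Proof.* A run as in (i) has $c\le1$, since $d_1=-g_1$. It is thus a run of Algorithm 2.1 in which no reset occurs. In (ii), Lemma 2.3 and induction give (1.5) with $c=3/4$. The proof of Theorem 3.2 then applies unchanged, because it never uses the formula for $\beta_{k+1}^{MDL}$. □

## 4 A Variant with Zero Restart Threshold

The positivity of $\varepsilon_1$ was used only after (3.3). If the gradient is Lipschitz continuous, the same identity also handles the usual HS+ threshold $\varepsilon_1=0$.

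**Theorem 4.1.** *Suppose that Assumption 3.1 holds and that $g$ is Lipschitz continuous on $\Omega$. Then Theorem 3.2 remains true for $\varepsilon_1=0$.*

*Proof.* Suppose again that $\|g_k\|\ge\delta>0$ on an infinite run. Phases 1 and 2 and identity (3.3) are unchanged. Both parameters in (2.3) are at most $(g_{k+1}^Ty_k+\|y_k\|^2)/d_k^Ty_k$. Since $d_k^Ty_k\ge(1-\sigma)c\delta^2$ and $\|y_k\|=O(\|s_k\|)$, it follows that $b_k\le C\|s_k\|$ for a constant $C$.

For large $k$ we have $\|p_k\|\le\frac12\|d_{k+1}\|$, so (3.2) gives $\|d_{k+1}\|\le2C\|s_k\|\|d_k\|$. By $\log z\le z-1$ and (3.3),

$$\log\|d_{k+1}\|-\log\|d_k\|\le2C\|s_k\|-1=2C(h_{k+1}-h_k)-1+o(1).$$

Thus $\log\|d_k\|-2Ch_k$ is eventually decreasing. But it tends to $+\infty$, because $\|d_k\|\to\infty$ and $h_k$ is bounded. □

**Remark 4.2.** Apart from (1.3)–(1.5), this proof uses only the decomposition $d_{k+1}=b_kd_k+O(1)$ with $0\le b_k\le C\|s_k\|$. Under the assumptions of Theorem 4.1, it therefore also recovers the result of [6] that the PRP+ and HS+ methods converge when (1.3)–(1.5) hold.

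## 5 A Counterexample for the Original Method

We now show that (1.5) cannot be removed from Corollary 3.3(i), even if every direction is a descent direction. Iterates approaching a polygon go back to Powell [12]; see also [2, 10]. Recent planar counterexamples for other methods appear in [4, 9]. Our polygon is adapted to case (d).

**Theorem 5.1.** *Let $0<\rho<\sigma<1$. There are $f\in C^\infty(\mathbb R^2)$ with bounded level sets and Lipschitz gradient, a point $x_1$, and $\varepsilon_0>0$ with the following property. Whenever $0<\varepsilon\le\varepsilon_0$, $0<\varepsilon_1<2$ and $0<\eta\le1/9$, the original method has an infinite run from $x_1$ with Wolfe steps, with $g_k^Td_k<0$ for all $k$, and with $\|g_k\|\ge2$ for all $k\ge2$.*

*Proof.* **Phase 1.** (A closed orbit.) Let $J(\xi_1,\xi_2)=(-\xi_2,\xi_1)$. Define gradients $a_k$, edges $v_k$ and vertices $z_k$ by

$$a_2=(2,0),\qquad v_2=(0,12),\qquad z_2=\tfrac18(49,-51),$$

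$$a_3=(-2,1),\qquad v_3=(\tfrac14,\tfrac12),\qquad z_3=\tfrac18(49,45),$$

and by $(a_{k+2},v_{k+2},z_{k+2})=(Ja_k,Jv_k,Jz_k)$. These sequences have period eight, the points $z_2,\dots,z_9$ are distinct, $z_{k+1}=z_k+v_k$, and $a_k^Tv_k=0$. With $w_k=a_{k+1}-a_k$ we have:

| $k$ | $\Vert a_{k+1}\Vert^2$ | $\Vert w_k\Vert^2$ | $a_{k+1}^Tw_k$ | $v_k^Tw_k=a_{k+1}^Tv_k$ |
|---|---|---|---|---|
| even | 5 | 17 | 9 | 12 |
| odd | 4 | 5 | 2 | 1 |

If $g_k=a_k$, $g_{k+1}=a_{k+1}$ and the step $s$ is near $v_k$, formula (d) gives the direction

$$D_k(s)=-a_{k+1}-\theta w_k+\Big(\frac{a_{k+1}^Tw_k+\theta\|w_k\|^2}{s^Tw_k}-\theta\Big)s,\qquad\theta=\frac{a_{k+1}^Ts}{s^Tw_k}.$$

For $s=\lambda v_k$ we have $\theta=1$, and substitution yields

$$D_2(v_2)=24v_3,\qquad D_3(v_3)=\tfrac1{24}v_4,\qquad a_{k+1}^TD_k(\lambda v_k)=(1-\lambda)v_k^Tw_k.\tag{5.1}$$

**Phase 2.** (Tilting the edges downhill.) The function

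$$F_k(\lambda,e,e')=\det\big(D_k(\lambda(v_k-ea_k)),\ v_{k+1}-e'a_{k+1}\big)$$

is smooth near $(1,0,0)$, and $F_{k+2}=F_k$ by rotational symmetry. Since $v_{k+1}\perp a_{k+1}$, (5.1) shows that $F_k(\lambda,0,0)$ is a nonzero constant multiple of $1-\lambda$. For small $q>0$, the implicit function theorem therefore gives $\lambda_k=1+O(q^k)$ with $F_k(\lambda_k,q^k,q^{k+1})=0$ for all $k\ge2$. Here and below, the implied constants do not depend on $k$ or $q$. Put

$$s_k=\lambda_k(v_k-q^ka_k),\qquad x_k=z_k-\sum_{j\ge k}(s_j-v_j)\qquad(k\ge2).$$

Then $x_{k+1}-x_k=s_k$ and $x_k=z_k+O(q^k)$. The vector $D_k(s_k)$ is a multiple of $s_{k+1}$, and the multiple is positive by (5.1) and continuity. To start the sequence, put $s_1=v_2$, $x_1=x_2-v_2$ and $a_1=-q^2v_2/36$.

**Phase 3.** (The objective.) Fix disjoint closed discs centered at the nine distinct points $z_2-v_2,z_2,\dots,z_9$. For small $q$, each $x_k$ lies in the interior of its corresponding disc. Using smooth cutoffs, choose $f\in C^\infty(\mathbb R^2)$ equal to

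- $1+a_1^T(x-x_1)$ on the first disc,
- $a_k^T(x-z_k)$ on the disc about $z_k$,
- $\|x\|^2$ outside a large ball.

Then $f$ has bounded level sets and a bounded Hessian, and $g_k=a_k$ for all $k$. With $\varepsilon_0=\|a_1\|=q^2/3$, the stopping test is never met.

**Phase 4.** (Verification for small $q$.) We have $g_{k+1}^Ts_k\ge0>g_k^Ts_k$ for every $k$, which gives descent and (1.4). For $k=1$, (1.3) holds because $f(x_2)-f(x_1)=-1+O(q^2)$ and $g_1^Ts_1=-4q^2$. For $k\ge2$,

$$g_k^Ts_k=-\lambda_kq^k\|a_k\|^2,\qquad f(x_k)=-g_k^Ts_k+O(q^{k+1}),\qquad f(x_{k+1})=O(q^{k+1}).$$

Hence $f(x_{k+1})-f(x_k)=(1+O(q))\,g_k^Ts_k\le\rho g_k^Ts_k$, which is (1.3).

It remains to check that (2.5) produces these steps. The step $s_1$ is a positive multiple of $d_1=-a_1$. Since $\theta_1=0$ and $g_2^Ty_1=4>\varepsilon_1$, the next direction is the HS direction $d_2=-a_2+v_2/q^2$, a positive multiple of $s_2$.

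Let $k\ge2$, and assume that $d_k$ is a positive multiple of $s_k$. Case (a) is excluded by $g_{k+1}^Ty_k\ge2$. The number $t_k$ is close to $12/17$ or $1/5$, so $t_k<1$. This excludes (c) and gives $\beta_{k+1}^{MDL}>0$. Finally, $\beta_{k+1}^{DK}\|d_k\|$ is close to $-8$ or $-3\sqrt5/4$, whereas $\eta_{k+1}\|d_k\|=-1/\eta\le-9$. This excludes (b). Thus $d_{k+1}=D_k(s_k)$, a positive multiple of $s_{k+1}$, and the induction is complete. □

## 6 Conclusions

Under sufficient descent, the convergence of AMDL follows from three observations: nonvanishing gradients make the directions long, long directions turn slowly, and slow turning in a bounded set forces short steps and hence restarts. Continuous differentiability and a bounded level set suffice for this argument. The original formulas do not guarantee sufficient descent and can fail to converge. Either the test in Step 5 or the positive part in Corollary 3.3(ii) restores the theorem for every run.
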